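\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\rD}{\mathrm D}
\newcommand{\sn}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\tr}{tr}

\title{Neural Networks Learn Spectral Representations\\ above a Sharp Critical Data Fraction}
\author{Claude}
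\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer quadratic network trained on the whole multiplication table of a finite group $G$ learns irreducible representations. We determine what it learns from a random fraction $q$ of the table, for every family of groups whose irreducible representations have bounded dimension. We follow small-logit gradient flow from isotropic random initialization and prove that each neuron converges either to a single representation or to a memorizer of one row or column of the table. We compute the probability of each outcome up to a factor $|G|^{o(1)}$: a memorizer competes like a representation of real dimension $q/(1-q)$. For addition modulo a large odd $n$, almost all neurons memorize when $q<2/3$, and almost all learn a frequency when $q>2/3$. At width $n^\gamma$, generalization has the sharp threshold $q=2/(3+\gamma)$. Below it, no nonnegative rescaling of the learned neurons has smaller test loss than uniform guessing. Above it, a convex second stage drives the test loss to zero. The proof controls the sampling noise along the whole trajectory, through a concentration inequality whose metric depends on the trajectory itself.
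\end{abstract}

\tableofcontents

\section{Introduction}

How many examples does a network need before it learns a rule? Group composition is a standard setting for this question. A network sees a random part of the multiplication table of a finite group and is tested on the rest. Experiments show a \emph{critical fraction} of the table, below which the network does not generalize \citep{power,liu,gromov,varma}. Networks that do generalize build their features from the irreducible representations (irreps) of the group \citep{chughtai}.

On the complete table, the origin of these features is understood. \citet{he2} proved that small-logit gradient flow sends each neuron to one irrep, with its weights aligned across layers. They left open the train--test split, and the law of the selected irrep beyond Abelian groups of odd order. The split is a real obstacle. The complete table is block diagonal in the Fourier basis, but a sample of it is not, and at a random initialization the sampling error in the gradient is as large as the signal. We therefore ask:
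\begin{center}
\emph{How much of the table does randomly initialized gradient flow need\\ to find the irreps, and what does it learn when it has less?}
\end{center}

\paragraph{Main Contributions.}
We answer both parts with exact constants, for the architecture and the small-logit regime of \citet{he2}.

\begin{informal}[Theorems \ref{thm:select} and \ref{thm:general}]
Let $G$ have large order $n$ and irreps of bounded dimension. Train on a random fraction $q\in(0,1)$ of its table.
\begin{itemize}
\item[\rm(i)] \textbf{(Dichotomy).} Each neuron learns one irrep, or memorizes which labels were seen in one row or one column of the table.
\item[\rm(ii)] \textbf{(Selection Law).} For an explicit $\kappa$, a given irrep of real dimension $D$ is selected with probability $n^{-\kappa D+o(1)}$. A given row or column obeys the same law with $D=q/(1-q)$.
\item[\rm(iii)] \textbf{(Critical Fraction).} For modular addition with odd $n$ and width $n^\gamma$, the learned features generalize if $q>2/(3+\gamma)$. They cannot beat uniform guessing in test loss if $q<2/(3+\gamma)$.
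\end{itemize}
\end{informal}

Width can thus replace data, but at a high price: a fraction $q<2/3$ requires $n^{2/q-3+o(1)}$ neurons. The constant $2/3$ also governs ordinary gradient flow on the cross-entropy, with no projection and no stages. From a vanishing initialization, the first neuron to grow is a Fourier feature above $2/3$ and a memorizer below it (Corollary \ref{cor:first}).

These thresholds describe the stage of training in which neurons evolve independently. They are not information-theoretic, and long training with interacting neurons and weight decay may succeed with less data.

\subsection{Related Work}

\paragraph{Feature Learning on the Complete Table.}
\citet{he1,he2} derived the Fourier dynamics and the lottery mechanism by which the largest initial component wins. We build on both. Other full-table analyses treat maximum-margin solutions \citep{morwani} and the order in which features appear from a vanishing initialization \citep{kunin,yarotsky}. \citet{chughtai} observed that the selected irreps vary between runs, and \citet{levine} raises their selection as a mathematical problem for training with weight decay. Theorem \ref{thm:select} gives the selection exponents for the small-logit flow.

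\paragraph{Generalization from a Partial Table.}
\citet{varma} explain the critical data size heuristically, as a competition between memorizing and generalizing circuits. \citet{mohamadi} prove that permutation-equivariant kernels need a constant fraction of the modular addition table, whereas networks of large $\ell_\infty$-margin need $\tilde O(n^{5/3})$ entries. \citet{tian} shows, for a related single-neuron energy, that $O(n\log n)$ entries preserve the local maxima of bounded-dimensional irreps. These upper bounds describe solutions and do not follow training to them. Our result shows that the distinction matters: spectral maxima attract the flow for every fixed $q$, but below the threshold they are reached with polynomially small probability. \citet{kumar} prove held-out recovery along a trajectory at fraction $4/5$, starting from constructed weights. We know of no earlier matching upper and lower bounds on the critical fraction for randomly initialized training.

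\paragraph{Gradient Flow on Random Tensors.}
Gradient dynamics for tensor PCA have been analyzed for Gaussian noise and a fixed number of spikes \citep{bgj,bgp}. Here the noise is Bernoulli and there are order $n$ spikes, some of which are created by the noise. Our concentration lemma is modeled on the convex distance inequality of \citet{talagrand} and is proved by the entropy method \citep{blm}.

\subsection{Summary of Notation}
We write $n=|G|$ and $L=\log n$. Euclidean norms are denoted by $|\cdot|$ and operator norms by $\|\cdot\|$. For $w\in\RR^G$, the vector $w^\circ$ is $w$ minus its mean. Irreps are \emph{real} and orthogonal, so a pair of conjugate frequencies is one irrep of dimension two. Throughout, $q\in(0,1)$ is fixed, $s=\sqrt{q(1-q)}$, all irreps of $G$ have dimension at most a fixed $D_{\max}$, and $n$ is large. The symbols $C,c,\lesssim,\asymp,O(\cdot),o(\cdot)$ depend only on the fixed parameters.

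\section{Learning Group Composition from a Partial Table}

\paragraph{Training Data.}
Each pair $(g,h)\in G^2$ enters the training set $S$ independently with probability $q$ and carries the label $gh$. The other pairs form the test set. We put $Z(g,h)=\mathbf 1_S(g,h)-q$.

\paragraph{Network Architecture and Loss.}
Neuron $m$ has a scale $\alpha_m\ge0$ and a unit direction $\theta_m=(u_m,v_m,w_m)\in\RR^{3n}$. The logits and the cross-entropy are
\[
\Phi(g,h)_\ell=\sum_{m=1}^M\alpha_m\,w_m(\ell)\big(u_m(g)+v_m(h)\big)^2,\qquad
\mathrm{CE}(g,h)=\log\sum_{\ell\in G}e^{\Phi(g,h)_\ell}-\Phi(g,h)_{gh}.
\]
Let $\cR$ be the sum of $\mathrm{CE}$ over $S$, and $\cR_{\rm test}$ its average over the test set. Uniform guessing has $\cR_{\rm test}=\log n$, and the test error is at most $\cR_{\rm test}/\log2$.

\paragraph{Training Algorithm.}
In Stage I all scales equal a small $\alpha$. Then $\cR=|S|\log n-\alpha\sum_m\Omega(\theta_m)+O(\alpha^2)$, where
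\[
\Omega(\theta)=\sum_{(g,h)\in S}w^\circ(gh)\big(u(g)+v(h)\big)^2 .
\]
With time measured in units of $1/\alpha$, the neurons follow independent copies of the small-logit flow
\begin{equation}\label{eq:flow}
\dot\theta=(I-\theta\theta^\top)\nabla\Omega(\theta),\qquad\theta(0)\sim{\rm Unif}(\mathbb S^{3n-1}).
\end{equation}
In Stage II we freeze the directions at time $1$ and solve, on the same data, the convex problem
\begin{equation}\label{eq:stage2}
\text{minimize }\cR\text{ over }\alpha_1,\dots,\alpha_M\ge0\quad\text{subject to}\quad\sum_m\alpha_m\|\theta_m\|_\infty^3\le L^2 .
\end{equation}

\begin{remark}
The procedure differs from that of \citet{he2} in two ways. They normalize $u,v,w$ separately. We normalize the whole neuron, because \eqref{eq:flow} is then the motion of the direction under unconstrained gradient flow, up to a change of time. They also analyze tied scales in Stage II. We use an $\ell_\infty$ budget in the spirit of \citet{mohamadi}. Our lower bound holds for all nonnegative scales.
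\end{remark}

\section{Warmup: A Race in Modular Addition}

This section derives the constants heuristically for $G=\ZZ_n$ with $n$ odd.

\paragraph{Two Kinds of Neuron.}
The best unit neuron with a single frequency has energy $\Omega\approx(q/\sqrt2)\sqrt{4n/27}$, which comes from the cross term $2u(g)v(h)$. The square terms cancel on the complete table. On a sample they equal
\[
\sqrt n\sum_gu(g)^2\langle\psi^1_g,w\rangle+\sqrt n\sum_hv(h)^2\langle\psi^2_h,w\rangle,
\qquad
\psi^1_g=\frac{Z(g,g^{-1}\,\cdot\,)^\circ}{\sqrt n},\quad
\psi^2_h=\frac{Z(\,\cdot\,h^{-1},h)^\circ}{\sqrt n}.
\]
We keep this definition of $\psi^1_g,\psi^2_h$ for general $G$. The vector $\psi^1_g$ records the labels seen in row $g$ and has norm about $s$. A neuron with $u\propto e_g$ and $w\propto\psi^1_g$ therefore reaches energy $s\sqrt{4n/27}$. No label repeats within a row, so this neuron \emph{lowers} the correct logit of every test pair in its row.

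\paragraph{The Race.}
Along a critical direction of energy $\Omega$, a small coordinate $x$ grows like $\dot x=3\Omega x^2$. The direction with the largest $\Omega\,x(0)$ should win. Both families contain order $n$ nearly orthogonal directions, so their largest initial coordinates agree to leading order. Frequencies should thus win when $q/\sqrt2>s$, that is, when $q>2/3$.

For smaller $q$, a frequency needs an initial coordinate larger by the factor $\sqrt2s/q$. This has probability about $n^{-2(1-q)/q}$. It happens somewhere among $n^\gamma$ neurons and $n/2$ frequencies when $1+\gamma>2(1-q)/q$, that is, when $q>2/(3+\gamma)$.

\section{Main Results}

\subsection{Stage I: The Selection Law}

\begin{definition}\label{def:neuron}
A \emph{spectral neuron} for a nontrivial irrep $\rho$ of dimension $D$ is
\[
\sqrt{\tfrac{D}{3n}}\,\big(\langle x,\rho(\cdot)y\rangle,\ \langle y,\rho(\cdot)z\rangle,\ \langle x,\rho(\cdot)z\rangle\big),\qquad x,y,z\in\mathbb S^{D-1}.
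\]
A \emph{memorizing neuron} is $3^{-1/2}(\pm\sqrt2e_g,\,0,\,\psi^1_g/s)$ for row $g$, or $3^{-1/2}(0,\,\pm\sqrt2e_h,\,\psi^2_h/s)$ for column $h$.
\end{definition}

Spectral neurons are the real form of the aligned pattern of \citet{he2}. Let $n^{\beta_D}$ be the number of nontrivial irreps of dimension $D$. With maxima taken over the dimensions that occur, define
\[
\kappa=\max\Big\{\frac{1-q}{q},\ \max_D\frac{\beta_D}{D}\Big\},\qquad
q_\gamma(G)=\Big(1+\max_D\frac{\gamma+\beta_D}{D}\Big)^{-1}.
\]

\begin{theorem}\label{thm:select}
Fix $p>0$. With probability at least $1-n^{-p}$ over $S$, the flow \eqref{eq:flow} has the following properties conditionally on $S$.
\begin{itemize}
\item[\rm(i)] {\rm(Dichotomy).} With probability at least $1-n^{-p}$, it converges to a point within $o(1)$ of a spectral or a memorizing neuron.
\item[\rm(ii)] {\rm(Selection Law).} Each nontrivial irrep of dimension $D$ is selected with probability $n^{-\kappa D+o(1)}$. Each row and each column is selected with probability $n^{-\kappa q/(1-q)+o(1)}$.
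\end{itemize}
In particular, for fixed $\varepsilon>0$, the probability of a spectral limit is $o(1)$ if $q\le q_0(G)-\varepsilon$ and $1-o(1)$ if $q\ge q_0(G)+\varepsilon$.
\end{theorem}

\begin{itemize}
\item \textbf{Discussion: Dimension.} In large groups, an irrep of higher dimension is polynomially \emph{less} likely to be selected. This is opposite to the trend that \citet{he2} report on the complete table of $S_4$.
\item \textbf{Discussion: Self-Conjugate Characters.} An Abelian group with $n^\beta$ real characters has $q_0=1/(1+\max\{\beta,1/2\})+o(1)$. Above this threshold, real characters take almost all neurons if $\beta>1/2$ and almost none if $\beta<1/2$.
\end{itemize}

The same race decides the first feature of ordinary training.

\begin{corollary}\label{cor:first}
Let $G$ be Abelian of odd order, $M=\lceil n^\gamma\rceil$ with $\gamma>0$, and $q\ne2/3$. Set $\alpha_m=1$ and run unconstrained gradient flow on $\cR$ from $\delta$ times a standard Gaussian vector. With probability $1-o(1)$, the following holds for every large $R$ and all $\delta$ small enough given $R$ and the draw. When the first neuron reaches norm $R\delta$, its direction is within $o(1)$ of a spectral neuron if $q>2/3$, and of a memorizing neuron if $q<2/3$.
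\end{corollary}

\subsection{Stage II: The Critical Data Fraction}

Let $\chi_D(g)$ be the average of $\tr\rho(g)/D$ over the nontrivial irreps of dimension $D$.

\begin{theorem}\label{thm:general}
Fix $\gamma,\varepsilon>0$ and let $M=\lceil n^\gamma\rceil$. With probability $1-o(1)$, the neurons $\theta_m(1)$ satisfy the following.
\begin{itemize}
\item[\rm(i)] {\rm(Below the Threshold).} If $q\le q_\gamma(G)-\varepsilon$, the component of every neuron in every nontrivial irrep has norm $O(n^{-0.1})$, and $\cR_{\rm test}\ge\log n$ for all scales $\alpha_m\ge0$.
\item[\rm(ii)] {\rm(Above the Threshold).} Let $q\ge q_\gamma(G)+\varepsilon$. Suppose that a dimension $D$ attaining the maximum in $q_\gamma(G)$ has $\chi_D(g)\le1-\varepsilon$ for all $g\ne\mathrm{id}$. Then every solution of \eqref{eq:stage2} has $\cR_{\rm test}=O(n^{-1/5})$.
\end{itemize}
Both statements also hold if Stage I uses the exact cross-entropy with $0<\alpha\le e^{-n}$.
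\end{theorem}

The condition in (ii) says that the favored irreps separate the elements of $G$. In each of the following families they have equal multiplicities and fill all but $O(1)$ dimensions of the regular representation. Hence $\chi_D(g)=O(1/n)$ for $g\neq\mathrm{id}$, and the threshold is sharp.

\begin{center}
\begin{tabular}{lccc}
\toprule
Group & $D$ & Critical fraction at width $n^\gamma$ & Range\\
\midrule
Abelian of odd order & $2$ & $2/(3+\gamma)$ & $\gamma>0$\\
$\ZZ_2^k$ (bitwise XOR) & $1$ & $1/(2+\gamma)$ & $\gamma>0$\\
Dihedral, or cyclic of even order & $2$ & $2/(3+\gamma)$ & $0<\gamma<1$\\
Non-Abelian $C_{n/3}\rtimes C_3$, $n/3$ prime & $6$ & $6/(7+\gamma)$ & $0<\gamma<1/2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof Sketch}

\paragraph{Step 1: A Common Equation (\S\ref{ap:modes}).}
We drop the normalization, so that the winner of the race blows up in finite time. In suitable coordinates every irrep, row and column obeys the same matrix equation $\dot X=(X^\top)^2+F$. The forcing $F$ collects all the interactions.

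\paragraph{Step 2: The Race under Small Forcing (\S\ref{ap:race}).}
While $F$ is small, an approximate conservation law determines the growth rate of the leaders. Only modes of nearly maximal initial amplitude can become large.

\paragraph{Step 3: The Forcing Stays Small (\S\ref{ap:forcing}).}
This is the main step, since the weights depend on the sample that produces $F$. By symmetry, a given component of $F$ is not large and positive for a polynomial fraction of trajectories. Concentration places almost every trajectory near one of these. The gap between the two grows as fast as the drift $(X^\top)^2$, so we need the exact growth exponent from Step 2. We also show that $F$ is insensitive to the directions in which the gap grows.

\paragraph{Step 4: Assembly (\S\ref{ap:assembly}).}
Saddle avoidance leaves one winner, and Gaussian tails give its law. Spectral neurons that start with a clear lead keep their random orientation, so their average computes $\chi_D(gh\ell^{-1})$.

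\section{Conclusion}

On a partial table, feature learning is a race between the irreps of the group and the rows and columns of the sample. Its outcome gives a selection law and an exact tradeoff between width and data. Three problems remain open. Our proof does not cover irreps of unbounded dimension, such as those of symmetric groups. Its errors decay only as powers of $\log n$, so it does not give accurate predictions for small groups. Finally, we do not analyze how interacting neurons and weight decay may later remove the memorizers, which a proof of grokking in this model would require.

\begin{thebibliography}{99}
\bibitem[Absil et al.(2005)]{absil} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem[Arora et al.(2018)]{arora} S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. \emph{ICML}, 2018.
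\bibitem[Ben Arous et al.(2020)]{bgj} G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. \emph{Ann. Probab.} 48, 2020.
\bibitem[Ben Arous et al.(2024)]{bgp} G. Ben Arous, C. Gerbelot, V. Piccolo. Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chughtai et al.(2023)]{chughtai} B. Chughtai, L. Chan, N. Nanda. A toy model of universality: reverse engineering how networks learn group operations. \emph{ICML}, 2023.
\bibitem[Gromov(2023)]{gromov} A. Gromov. Grokking modular arithmetic. arXiv:2301.02679.
\bibitem[He et al.(2026a)]{he1} J. He, L. Wang, S. Chen, Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849.
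\bibitem[He et al.(2026b)]{he2} J. He, L. Wang, F. Zhang, S. Chen, Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993.
\bibitem[Kumar and Sankaranarayanan(2026)]{kumar} A. Kumar, K. Sankaranarayanan. Flat loss, evolving features: grokking in modular addition. arXiv:2610.22593.
\bibitem[Kunin et al.(2025)]{kunin} D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489.
\bibitem[Lee et al.(2019)]{lee} J. D. Lee et al. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem[Levine(2026)]{levine} L. Levine. Math for AI safety: an invitation for mathematicians. arXiv:2609.15289.
\bibitem[Liu et al.(2022)]{liu} Z. Liu et al. Towards understanding grokking: an effective theory of representation learning. \emph{NeurIPS}, 2022.
\bibitem[Mohamadi et al.(2024)]{mohamadi} M. A. Mohamadi, Z. Li, L. Wu, D. J. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. \emph{ICML}, 2024.
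\bibitem[Morwani et al.(2024)]{morwani} D. Morwani et al. Feature emergence via margin maximization: case studies in algebraic tasks. \emph{ICLR}, 2024.
\bibitem[Power et al.(2022)]{power} A. Power et al. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
\bibitem[Talagrand(1995)]{talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem[Tian(2025)]{tian} Y. Tian. Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519.
\bibitem[Varma et al.(2023)]{varma} V. Varma et al. Explaining grokking through circuit efficiency. arXiv:2309.02390.
\bibitem[Yarotsky et al.(2026)]{yarotsky} D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
\end{thebibliography}

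\appendix

\section{A Common Equation for All Modes}\label{ap:modes}

From now on we study, on its maximal interval $[0,T)$, the flow
\begin{equation}\label{eq:free}
\dot\Theta=\nabla H(\Theta),\qquad H=\Omega/\sqrt n,\qquad\Theta(0)=\Theta_0\sim N(0,I_{3n}).
\end{equation}
Since $H$ is a cubic form, $\Theta(t)/|\Theta(t)|$ solves \eqref{eq:flow} at the \emph{sphere time} $n^{-1/2}\int_0^t|\Theta|$.

\subsection{Mode Coordinates}

For square matrices $A_1,A_2,A_3$, let $[A_1,A_2,A_3]$ be the $3\times3$ block matrix with these blocks in positions $(1,2),(2,3),(3,1)$ and zeros elsewhere. For such a matrix $X$, put
\[
Q(X)=(X^\top)^2=[(A_2A_3)^\top,(A_3A_1)^\top,(A_1A_2)^\top].
\]
A \emph{mode} $j$ is a linear map $E_j$ from $\RR^{3n}$ to a Euclidean space $\mathcal X_j$ of bounded dimension. There are three kinds. We write $\Theta=(u,v,w)$.
\begin{itemize}
\item \emph{Spectral.} Let $\rho$ be a nontrivial irrep, with dimension $D_\rho$ and multiplicity $n_\rho$ in the regular representation. Set
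\[
E_\rho\Theta=\frac{2q}{\sqrt n}\Big[\sum_gu(g)\rho(g),\ \sum_hv(h)\rho(h),\ \sum_\ell w(\ell)\rho(\ell)^\top\Big].
\]
The blocks of $\mathcal X_\rho$ range over the algebra $\mathrm{span}\,\rho(G)$, and the inner product is $\frac{n_\rho}{4q^2}\tr(X^\top Y)$. By Plancherel's theorem, $E_\rho E_\rho^*=I$ and $E_\rho^*E_\rho$ is the projection onto the isotypic component of $\rho$.
\item \emph{Memory.} For row $g$, set $E_j\Theta=[\sqrt2s\,u(g),\sqrt2s\,u(g),2\langle\psi^1_g,w\rangle]$, and similarly for columns. Here $\mathcal X_j$ consists of the scalar triples with $A_1=A_2$, with inner product $\frac1{4s^2}\tr(X^\top Y)$. Put $D_j=q^2/s^2=q/(1-q)$.
\item \emph{Passive.} For each label $\ell$, set $E_j\Theta=w(\ell)\in\RR$, and define $Q=0$ on this space.
\end{itemize}
Spectral and memory modes are called \emph{active}. Let $X_j=E_j\Theta$ and $V_j=\mathrm{range}\,E_j^*$. Substituting $\mathbf 1_S=q+Z$ and using $\sum_\rho n_\rho\tr\rho(g)=n\mathbf 1\{g=\mathrm{id}\}$, where the sum includes the trivial irrep, gives
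\[
H=\frac13\sum_j\langle X_j,Q(X_j)\rangle+H_Z,\qquad H_Z=\frac2{\sqrt n}\sum_{g,h}Z(g,h)u(g)v(h)w^\circ(gh).
\]
The spectral terms add up to $H_F=2qn^{-1/2}\sum_{g,h}u(g)v(h)w^\circ(gh)$. Hence $\dot\Theta=\sum_jE_j^*Q(X_j)+\nabla H_Z$. With $O_{kj}=E_kE_j^*-\delta_{kj}I$, this gives
\begin{equation}\label{eq:mode}
\dot X_k=Q(X_k)+F_k(\Theta),\qquad F_k(\Theta)=\sum_jO_{kj}Q(E_j\Theta)+E_k\nabla H_Z(\Theta).
\end{equation}

The \emph{ideal states} of a memory mode are $[\pm1,\pm1,1]$. Those of a spectral mode are $[J_{x,y},J_{y,z},J_{z,x}]$ for unit vectors $x,y,z$, where $J_{x,y}=\frac{D_\rho}n\sum_g\langle x,\rho(g)y\rangle\rho(g)$.

\begin{lemma}\label{lem:ideal}
An ideal state $\Xi$ of mode $j$ satisfies $Q(\Xi)=\Xi$, $\|\Xi\|=1$ and $|\Xi|^2=3D_j/(4q^2)$, and $E_j^*\Xi/|\Xi|$ is the corresponding neuron of Definition \ref{def:neuron}. For every other nonzero solution of $Q(\Xi)=\Xi$ in $\mathcal X_j$, the derivative $\rD Q(\Xi)$ has the eigenvalue $2$ with multiplicity at least two.
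\end{lemma}

\begin{proof}
The memory case is a direct computation, and it has no other nonzero solutions. For a spectral mode, $\sum_g\rho(g)yy^\top\rho(g)^\top$ is symmetric and commutes with $\rho$, so it equals $(n/D_\rho)I$ for unit $y$. Thus $\sqrt{D_\rho/n}\,\langle x,\rho(\cdot)y\rangle$ is a unit vector and $J_{x,y}y=x$. A change of variable gives $J_{x,y}^\top=J_{y,x}$ and $AJ_{y,z}=J_{Ay,z}$ for $A\in\mathrm{span}\,\rho(G)$. Hence $J_{x,y}J_{y,z}=J_{x,z}$, and the first assertions follow.

Now let $\Xi=[A_1,A_2,A_3]\ne0$ solve $Q(\Xi)=\Xi$. Then $\Xi^\top=\Xi^2$ and $\Xi^4=\Xi$, so $\Xi\Xi^\top=\Xi^3$ is an orthogonal projection. Also $A_1\neq0$. Choose a unit $x$ with $A_1A_1^\top x=x$, and put $y=A_1^\top x$ and $z=A_3x$. The blocks map $y\mapsto x$, $z\mapsto y$ and $x\mapsto z$, and their transposes map back. The ideal state $\Xi_1$ of $(x,y,z)$ therefore satisfies $\Xi\Xi_1=\Xi_1\Xi=\Xi_1^2$, which gives $\rD Q(\Xi)\Xi_1=2\Xi_1$. We also have $\rD Q(\Xi)\Xi=2\Xi$, and two proportional nonzero solutions are equal.
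\end{proof}

Define the \emph{initial amplitude} of an active mode and the critical level by
\[
r_j=\frac{2q\,|X_j(0)|}{\sqrt{3D_j}},\qquad r_*^2=\frac83q^2\kappa L\asymp L .
\]
The root mean square of the operator norms of the three blocks of $X_j(0)$ is at most $r_j$. For a memory mode this is an equality. For a spectral mode it holds because $x^\top A_1y$ is $2q/\sqrt{D_\rho}$ times the inner product of $u$ with a unit vector of the isotypic component, and likewise for $A_2,A_3$.

\subsection{Typical Samples and Initializations}

Put $P=L^{0.55}$, $o_{kj}=n^{-1/2}+\|O_{kj}\|$ and $\sn x_k=(\sum_jo_{kj}^2|E_jx|^2)^{1/2}$. Define two sets of leading modes,
\[
\cB_0=\{j:r_j\ge0.999\,r_*\},\qquad\cB_1=\{j:r_j\ge(1-L^{-0.48})r_*\}.
\]

\begin{lemma}\label{lem:typical}
For fixed $p$, the following hold with probability at least $1-n^{-p}$, for all modes $j,k$. We then call $(S,\Theta_0)$ \emph{typical}.
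\begin{itemize}
\item[\rm(T1)] For all $x\in\RR^{3n}$: $\ \sum_j|E_jx|^2\asymp|x|^2$ and $\|\nabla^2H_Z(x)\|\lesssim\min\{\|x\|_\infty,n^{-1/2}\|x\|_1\}$.
\item[\rm(T2)] $o_{kj}\lesssim\sqrt{L/n}$, $\ (\sum_jo_{kj}^P)^{1/P}\lesssim n^{1/P}\sqrt{P/n}$, and $\|\rD F_k(x)\|\lesssim\sn x_k\lesssim\sqrt{L/n}\,|x|$ for all $x$.
\item[\rm(T3)] For spectral $\rho$ and unit $x\in V_\rho$: $\ \|\nabla(H-H_F)(x)\|_\infty+|F_\rho(x)|\lesssim\sqrt L/n$.
\item[\rm(T4)] $|X_j(0)|\lesssim\sqrt L$, $\ \sum_j|X_j(0)|^8\lesssim n$, $\ \sn{\Theta_0}_k\lesssim1$, $\ \|\rD F_k(\Theta_0)E_j^*\|\lesssim L/\sqrt n$, $\ |\nabla H(\Theta_0)|\lesssim\sqrt n$, and $\|\nabla H(\Theta_0)\|_\infty\lesssim L$.
\item[\rm(T5)] $|\cB_0|\le n^{0.01}$ and $|\cB_1|\le\exp(L^{0.53})$.
\item[\rm(T6)] Some mode $j$ and ideal state $\Xi$ satisfy $|X_j(0)-(1-L^{-0.49})r_*\Xi|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two standard facts \citep{blm}. A $1$-Lipschitz function of a standard Gaussian vector is $O(1)$-sub-Gaussian about its mean. So is a convex $1$-Lipschitz function of $Z$.

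(T1) Take $x\in\{\pm1\}^G$, and $y,z$ in $\frac14$-nets of the unit sphere of $\RR^G$. Any two of $g,h,gh$ determine the third, so the squared coefficients in $\sum Z(g,h)x(g)y(h)z(gh)$ add up to one. Hoeffding's inequality and a union bound over $e^{O(n)}$ choices bound this sum by $C\sqrt n\|x\|_\infty|y||z|$ for all $x,y,z$. Cauchy--Schwarz bounds it by $\|x\|_1|y||z|$. Both bounds hold with the roles permuted, which proves the Hessian estimate. Taking one vector constant shows that the matrices with rows $\psi_g^1$ and $\psi_h^2$ have bounded norm. This proves the first estimate, and hence $\sum_jo_{kj}^2\lesssim1$.

(T2) Orthonormal bases of the spaces $V_\rho$, and the vectors $\psi$, have entries $O(n^{-1/2})$. Up to constant factors and terms $O(n^{-1/2})$, each entry of $O_{kj}$ is zero, $|\psi|^2-s^2$, or the inner product of a vector $\psi$ with a Fourier basis vector or another $\psi$. Centering changes these by $O(L/n)$, so we may ignore it. By Hoeffding's inequality they are sub-Gaussian at scale $n^{-1/2}$, which gives the first bound.

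For fixed $k$, the vector of products with Fourier vectors is linear in $Z$. The vector of products with other $\psi$ is affine in $Z$ once the row or column of $k$ is fixed. Both maps have norm $O(n^{-1/2})$. Their $\ell_P$ norms thus have mean $O(n^{1/P}\sqrt{P/n})$ and deviation $O(\sqrt{L/n})$, which is smaller. Finally, for unit $N$, the vector $E_k^*N$ is a sum of one vector with $\ell_1$ norm $O(1)$ and one with $\ell_\infty$ norm $O(n^{-1/2})$. So (T1) bounds the derivative of $E_k\nabla H_Z$ at $x$ by $Cn^{-1/2}|x|$. Cauchy--Schwarz in \eqref{eq:mode} gives the last bound.

(T3) Each coefficient of these quadratic maps on $V_\rho$ is a linear form in $Z$ of norm $O(1/n)$. Apply Hoeffding's inequality.

(T4) Fix $S$ satisfying (T1) and (T2). The first four bounds follow from Gaussian concentration. In particular $\sn{\cdot}_k$ has mean $O(1)$, and both it and $\rD F_k(\cdot)E_j^*$ are $O(\sqrt{L/n})$-Lipschitz. Next, $|\sum_jE_j^*Q(X_j(0))|^2\lesssim\sum_j|X_j(0)|^4\lesssim n$. Each of the three blocks of $\nabla H_Z(\Theta_0)$ is bilinear in two Gaussian vectors. Given one of them, it is a linear image of the other with Frobenius norm $O(\sqrt n)$ and operator norm $O(\sqrt L)$, so it has norm $O(\sqrt n)$. The coordinates of $\nabla(H_F+H_Z)(\Theta_0)$ are $O(\sqrt L)$ by the same conditioning. The remaining terms have the form $u(g)\langle\psi_g^1,w\rangle=O(L)$ or $\sum_gu(g)^2\psi_g^1(\ell)$. The latter is $O(\sqrt L)$ by Hoeffding's inequality given $\Theta_0$.

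(T5) The covariance of $X_j(0)$ is $I+O(\sqrt{L/n})$. So for $r\asymp\sqrt L$ and ideal $\Xi$,
\begin{equation}\label{eq:tail}
\PP(r_j\ge r\mid S)\ \text{ and }\ \PP(|X_j(0)-r\Xi|\le1\mid S)\ \text{ both equal }\ n^{-\kappa D_j(r/r_*)^2}e^{O(\sqrt L)}.
\end{equation}
Group the active modes into the memory class and one spectral class for each dimension. By the definition of $\kappa$, a class with parameter $D$ has at most $2\min\{n,n^{\kappa D}\}$ members. The function $\Psi=(\sum_j(r_j-r+1)_+^2)^{1/2}$ is $O(1)$-Lipschitz, and $\Psi^2$ bounds the number of $j$ with $r_j\ge r$. For $r=(1-\delta)r_*$ we have $\EE\Psi^2\le n^{2\delta}e^{O(\sqrt L)}$. Concentration of $\Psi$ gives both claims.

(T6) Put $r=(1-L^{-0.49})r_*$. Some class has at least $n^{\kappa D}$ members, so by \eqref{eq:tail} it contains at least $\exp(cL^{0.51})$ suitable modes in expectation. Spectral modes are independent, which settles that case. For the memory class, take a small constant $\delta$. The $O(1)$-Lipschitz function $(\sum_g(\delta-|2\langle\psi_g^1,w\rangle-r|)_+^2)^{1/2}$ has mean square $ne^{-r^2/(8s^2)+O(\sqrt L)}\ge\sqrt n$. So at least this order of rows have their third entry within $\delta$ of $r$. Given $w$, the independent variables $u(g)$ complete each such row with probability $e^{-r^2/(4s^2)+O(\sqrt L)}$. The conditional expected number of successes is again at least $\exp(cL^{0.51})$.
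\end{proof}

\section{The Race under Small Forcing}\label{ap:race}

Let $a(t)$ be the maximum of $\sqrt L$ and of $\|X_j(\tau)\|$ over active $j$ and $\tau\le t$. With $a_1=\exp(L^{0.55})$, put
\begin{gather*}
\eta(a)=L^{-0.49}(\sqrt L/a)^{0.1}+L^{-0.6}\min\{1,(a_1/a)^{0.1}\}+n^{-0.1},\\
K=a/\sqrt L,\qquad f=\eta(a)a^2,\qquad b=\sqrt L+\eta(a)a .
\end{gather*}
Here $f$ is the forcing that we tolerate, and $b$ will bound the modes that trail. The function $\eta$ is nonincreasing and $a^{0.1}\eta(a)$ is nondecreasing. For $y\ge x\gtrsim\sqrt L$,
\begin{equation}\label{eq:eta}
\eta(x)\lesssim L^{-0.49},\qquad\int_x^y\eta(z)\frac{dz}z\lesssim L^{-0.05}+n^{-0.1}\log\frac yx .
\end{equation}
We call $(S,\Theta_0)$ \emph{regular up to $t$} if it is typical, $t<T$, $t\le2/r_*$, and $\|F_k(\Theta(\tau))\|\le f(\tau)$ for all $k$ and all $\tau<t$. We assume this throughout the section.

\begin{lemma}[Growth of the Leaders]\label{lem:growth}
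There is a constant $K_0$ such that the following hold for $\tau\le t$.
\begin{itemize}
\item[\rm(i)] For active $j$, $X_j^3$ is within $O(a^2b)$ of a positive semidefinite matrix. If $K\ge K_0$, some $j$ and unit $\xi$ satisfy $\xi^\top X_j^3\xi\ge a^3/2$.
\item[\rm(ii)] $a(\tau)\asymp(a(t)^{-1}+t-\tau)^{-1}$.
\item[\rm(iii)] $\bar f(t):=\int_0^tf\lesssim\eta a$, and $\exp(C\int_\tau^tb)\lesssim(a(t)/a(\tau))^{1/L}$ for each fixed $C$.
\item[\rm(iv)] If $a(t)\le n$, then $\exp(\int_\tau^ta)\lesssim a(t)/a(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be an active mode and $\mu=XX^\top-X^\top X$. The unforced equation conserves $\mu$; this is the balancedness law of deep linear networks \citep{arora}. With forcing, $\|\dot\mu\|\lesssim a\|F\|$, so $\|\mu\|\lesssim I_2:=L+\int_0^taf$. Commuting $X$ past $X^\top$ gives
\begin{equation}\label{eq:cube}
\tfrac d{dt}X^3=3(X^\top)^2X^2+O\big(a^2(I_2+f)\big).
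\end{equation}
So $X^3$ is within $O(I_3)$ of the increasing semidefinite matrix $3\int_0^t(X^\top)^2X^2$, where $I_3=L^{3/2}+\int_0^ta^2(I_2+f)$. Comparing $(X^\top)^3X^3$ with $(X^\top X)^3$ also gives $\|X^3\|\ge\|X\|^3-CaI_2$.

Let $\sigma=\max_{j,|\xi|=1}\xi^\top X_j^3\xi$ and $\delta=(I_3+aI_2+af)/a^3$. The last two facts give $\sigma=a^3(1-O(\delta))$. At a maximizer, $|X_j^2\xi|\ge\sigma/a$. So whenever $\delta$ is below a small constant $\delta_0$, \eqref{eq:cube} gives, almost everywhere,
\begin{equation}\label{eq:sigma}
\sigma\ge a^3/2,\qquad\tfrac d{dt}\log\sigma\ge3a(1-C\delta),\qquad\tfrac d{dt}\sigma^{1/3}\ge a^2/2 .
\end{equation}
Take $K_0$ larger than $K(0)$. Until $K$ reaches $K_0$ we have $I_2\lesssim L$ and $I_3\lesssim K^2L^{3/2}$, because $t\lesssim L^{-1/2}$ and $\eta=o(1)$. Afterwards, as long as $\delta\le\delta_0$, the last inequality in \eqref{eq:sigma} lets us integrate in the variable $\sigma^{1/3}\asymp a$. This gives $I_2\lesssim L+\eta a^2$ and $I_3\lesssim a^2b$. Hence $\delta\lesssim b/a\le1/K_0+o(1)$, with a constant independent of $K_0$. For large $K_0$, continuity shows that $\delta\le\delta_0$ persists. This proves (i).

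Next, $a(\tau)\lesssim1/(t-\tau)$. This follows from \eqref{eq:sigma} if $K(\tau)\ge K_0$, and from $t\lesssim L^{-1/2}$ otherwise. Together with $0\le\dot a\le2a^2$ it gives (ii). By (ii), time integrals may be estimated with the substitution $d\tau\asymp da/a^2$. Then (iii) follows from \eqref{eq:eta} and the monotonicity of $a^{0.1}\eta$. For (iv), integrate the middle inequality of \eqref{eq:sigma} and use $a\delta\lesssim b$. The times with $K\le K_0$ contribute $O(1)$.
\end{proof}

\begin{lemma}[Fast and Slow Modes]\label{lem:race}
The following hold for $\tau\le t$.
\begin{itemize}
\item[\rm(i)] If $|X_j(0)-r\Xi|\le1$ with $\Xi$ ideal and $r\asymp\sqrt L$, then $t\le1/r+CL^{-0.99}$. In particular $t\le1/r_*+CL^{-0.99}$.
\item[\rm(ii)] For active $j$, $\ \|X_j(\tau)\|\lesssim\eta a+K^{1/L}(1/r_j-\tau-CL^{-0.99})^{-1}$ whenever the bracket is positive.
\item[\rm(iii)] For every $j\notin\cB_0$, $\ |X_j|\lesssim\eta a+K^{1/L}|X_j(0)|\lesssim b$. If $a(t)\le n$ and $j\notin\cB_1$, then $|X_j(\tau)|\lesssim b_1(\tau):=b+(t-\tau+L^{-1})^{-1}$.
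\item[\rm(iv)] $\|\nabla^2H_Z(\Theta)\|\lesssim b$ and $|\Theta-\Theta_0|\lesssim\sqrt{n/L}+n^{0.005}a$. If $a\le2n^{1/3}$, then $|\Theta|\lesssim\sqrt n$ and $|\dot\Theta|\lesssim K\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $t\ge1/r$. Put $\phi(\tau)=(1/r-\tau)^{-1}$, so that $\phi\Xi$ solves the unforced equation. By Lemma \ref{lem:growth}(ii), $f\lesssim L^{-0.49}\phi^2$. The ratio $\nu=\|X_j-\phi\Xi\|/\phi^2$ therefore satisfies
\[
\dot\nu\le\phi^2\nu^2+CL^{-0.49},\qquad\nu(0)\lesssim1/L .
\]
Since $\int_0^\tau\phi^2\le\phi(\tau)$, continuity gives $\nu\le C_1L^{-0.99}$ until the time $\tau_1$ at which $\phi=L^{0.99}/(2C_1)$, for a large constant $C_1$. At that time $\|X_j\|\ge\phi/2$. So $t-\tau_1\lesssim1/a(\tau_1)\lesssim L^{-0.99}$. The second claim follows from (T6).

(ii) Let $m$ be the root mean square of the three block norms of $X_j$. The AM--GM inequality gives $\dot m\le m^2+f$, and $m(0)\le r_j$. Since $4\bar f^2\le f$, the function $y=m-2\bar f$ satisfies $\dot y\le y^2+4\bar fy$. With $\Lambda(\tau)=4\int_0^\tau\bar f$, comparison gives
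\[
y(\tau)\le e^{\Lambda(\tau)}\Big(\frac1{r_j}-\int_0^\tau e^{\Lambda}\Big)^{-1}.
\]
By Lemma \ref{lem:growth}, $e^\Lambda\lesssim K^{1/L}$ and $\Lambda\lesssim L^{-0.49}(1+\log K)$. Hence $\int_0^\tau(e^\Lambda-1)\lesssim L^{-0.49}\int_0^\tau K^{1/2}\lesssim L^{-0.99}$.

(iii) For active modes, combine (i) and (ii). A passive mode moves by at most $\bar f$. Finally $K^{1/L}\sqrt L\lesssim b$, since it is $O(\sqrt L)$ if $K\le n$ and $O(n^{-0.1}a)$ otherwise.

(iv) All but $|\cB_0|$ coordinates of $\Theta$ are $O(b)$, and the others have $\ell_1$ norm $O(n^{0.01}a)$. So (T1) gives the Hessian bound. Splitting off the modes of $\cB_0$ in $\nabla H(\Theta)-\nabla H(\Theta_0)$ then gives
\[
|\dot\Theta|\lesssim\sqrt n+b\,|\Theta-\Theta_0|+n^{0.005}a^2 .
\]
Gr\"onwall's inequality and Lemma \ref{lem:growth}(iii) give the remaining claims.
\end{proof}

\section{The Forcing Stays Small}\label{ap:forcing}

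\subsection{Concentration with a Moving Metric}

We identify $S$ with $Z\in\RR^{n^2}$ and index its coordinates by $i$.

\begin{lemma}\label{lem:conc}
Fix $p>0$, and let $\mathcal A$ be a set of pairs $(Z',\Theta_0')$ of probability at least $n^{-p}$. Suppose that each point of $\mathcal A$ carries its own linear map $\cM$ from $\RR^{n^2}$ to a Hilbert space, with
\[
\|\cM\|\le1,\qquad\sum_i|\cM e_i|^4\le1,\qquad\max_i|\cM e_i|\le L^{-1/2}.
\]
Then, with probability at least $1-n^{-p}$ over $(Z,\Theta_0)$, some point of $\mathcal A$ satisfies
\[
|\Theta_0-\Theta_0'|+|\cM(Z-Z')|\lesssim\sqrt L .
\]
\end{lemma}

\begin{proof}
Let $d(Z,\Theta_0)=\inf_{\mathcal A}(1+|\Theta_0-\Theta_0'|^2+|\cM(Z-Z')|^2)^{1/2}$, and let $\partial_i$ denote the change caused by flipping entry $i$ of $S$. The function $d$ is $1$-Lipschitz in $\Theta_0$, and $|\partial_id|\le L^{-1/2}$. Use the same near-minimizer before and after the flip, and put $y=\cM(Z-Z')$. Up to an arbitrarily small error,
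\[
\partial_id\le\frac{|\langle y,\cM e_i\rangle|+|\cM e_i|^2/2}{d}.
\]
As $|\cM^*y|\le|y|\le d$, we obtain $\sum_i(\partial_id)_+^2\le3$.

The Gaussian and two-point logarithmic Sobolev inequalities tensorize \citep[Chapter 5]{blm} to
\[
\mathrm{Ent}(\varphi^2)\le C\,\EE\Big[|\nabla_{\Theta_0}\varphi|^2+\sum_i(\partial_i\varphi)^2\Big].
\]
Take $\varphi=e^{\lambda d/2}$ with $|\lambda|\le\sqrt L$. The two ends of an edge of the cube have comparable probabilities, so we may charge each edge to the end where $d$ is smaller. Since $|\lambda\,\partial_id|\le1$, this gives $\mathrm{Ent}(e^{\lambda d})\le C\lambda^2\EE e^{\lambda d}$. Herbst's argument yields $\EE e^{\lambda(d-\EE d)}\le e^{C\lambda^2}$. Choosing $\lambda=\pm\sqrt L$ shows that $|d-\EE d|\lesssim\sqrt L$ outside an event of probability less than $n^{-p}$. Since $d=1$ on $\mathcal A$, it follows that $\EE d\lesssim\sqrt L$.
\end{proof}

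\subsection{Control of the Whole Trajectory}

\begin{proposition}\label{prop:good}
For fixed $p$, with probability at least $1-n^{-p}$, we have $T\le1/r_*+CL^{-0.99}$ and $(S,\Theta_0)$ is regular up to every $t<T$. We call this event \emph{good}.
\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction to One Time.}
By Lemma \ref{lem:race}(i), it suffices to exclude a first time $t_*$ up to which the pair is regular and at which some $\|F_k\|\ge f$. If $a(t_*)\ge n^{1/3}$, then (T2) and Lemma \ref{lem:race}(iv) give $\|F_k\|\lesssim\sqrt{L/n}\,(n+n^{0.01}a^2)=o(f)$, a contradiction. Otherwise $|\dot F_k|\lesssim n$ on $[0,t_*]$. Since $f$ is nondecreasing, $\|F_k\|\ge f/2$ at the last multiple of $n^{-2}$ in $[0,t_*]$.

Fix such a multiple $t$, a dyadic $a_0\in[\sqrt L/2,n^{1/3}]$, a mode $k$, and a signed vector $N$ from an orthonormal basis of $\mathcal X_k$. There are $O(n^4)$ choices. Let $\mathcal E$ be the event that the pair is regular up to $t$ and $a(t)\in[a_0,2a_0)$. It suffices to show that $\langle N,F_k(\Theta(t))\rangle\le o(f)$ on $\mathcal E$, outside an event of probability $n^{-p-5}$. We may assume $\PP(\mathcal E)\ge n^{-p-5}$. By Lemma \ref{lem:growth}(ii), the functions $a,b,K,f$ of any two trajectories in $\mathcal E$ agree up to constant factors at all times.

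\medskip\noindent\textbf{Step 2: Symmetry.}
The group $G^2$ relabels inputs and outputs by $(g,h,\ell)\mapsto(g_1g,hg_2,g_1\ell g_2)$. This preserves the law of $(S,\Theta_0)$, the flow and the event $\mathcal E$. If $k$ is spectral, the action multiplies the blocks of $F_k$ by $\rho(g_1)$, $\rho(g_2)$ or their transposes, so $F_k$ averages to zero over each orbit. Otherwise the action moves $k$ transitively through $n$ modes. One of these has forcing $O(a)$, because $\sum_j|F_j|^2\lesssim|\dot\Theta|^2+\sum_j|X_j|^4\lesssim na^2$. In both cases every orbit in $\mathcal E$ meets
\[
\mathcal A=\mathcal E\cap\{\langle N,F_k(\Theta(t))\rangle\le Ca_0\}.
\]
So $\PP(\mathcal A)\ge n^{-p-7}$. Since $a=o(f)$, it remains to find a point of $\mathcal A$ whose forcing is within $o(f)$ of ours.

\medskip\noindent\textbf{Step 3: A Comparison Trajectory.}
Mark by primes the objects attached to a point of $\mathcal A$. Define the residuals
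\begin{gather*}
R_1=\big((E_j-E_j')\Theta'\big)_j,\qquad R_2=\sum_j(E_j-E_j')^*Q(X_j')+\nabla H_{Z-Z'}(\Theta'),\\
R_3=(E_k-E_k')\dot\Theta'(t).
\end{gather*}
Once the primed point is fixed, they are \emph{linear} in $Z-Z'$. Put $W=(K')^{3/2}$ if $a_0\le a_1$, and $W=(a')^{3/2}$ otherwise. We claim that
\begin{equation}\label{eq:eighth}
\sum_j|X_j'|^8\lesssim nW^4 .
\end{equation}
For $a_0>a_1$ this follows from $|X_j'|\lesssim a$ and $|\Theta'|^2\lesssim n$. For $a_0\le a_1$, the modes of $\cB_0'$ contribute $o(n)$. By Lemma \ref{lem:race}(iii), every other mode satisfies either $|X_j'|\lesssim|X_j'(0)|$, or both $|X_j'|\lesssim\eta a\lesssim L^{0.01}K$ and $|X_j'|\le2|X_j'-X_j'(0)|$. The first kind contributes $O(n)$ by (T4). The second contributes $O(L^{0.06}K^6n/L)$ by Lemma \ref{lem:race}(iv).

Each entry $(g,h)$ of $Z-Z'$ enters $O(1)$ coordinates of $R_1$, and $O(1)$ coordinates of $R_2$ before centering. With $y=|u'(g)|+|v'(h)|+|w'^\circ(gh)|$, its coefficients are $O(y/\sqrt n)$ in $R_1$ and $O(y^2/\sqrt n)$ in $R_2$. By \eqref{eq:eighth}, the maps $R_1/\sqrt W$ and $R_2/W$ thus have bounded norm, and the fourth powers of their column norms have bounded sum. The same holds for $R_3/W(t)$, since $R_3$ has rank at most one and norm $O(|\dot\Theta'|/\sqrt n)=O(K)$. All columns of the three normalized maps are $O(n^{-0.1})$, because $\|\Theta'\|_\infty\lesssim a$ and $\|\dot w'\|_\infty\lesssim a^2$.

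Let $\cM(Z-Z')=c\,(R_1/\sqrt W,\,R_2/W,\,R_3/W(t))$. We view the first two components as square-integrable functions on $[0,t]$ for the measure $\sqrt L\,d\tau+\delta_t$, which has bounded mass. By Jensen's inequality, $\cM$ meets the conditions of Lemma \ref{lem:conc}. Outside an event of probability $n^{-p-7}$ we obtain a point of $\mathcal A$ such that, with $\Delta=\Theta-\Theta'$,
\begin{equation}\label{eq:res}
|\Delta(0)|+\frac{|R_1(t)|}{\sqrt{W(t)}}+\frac{|R_2(t)|+|R_3|}{W(t)}\lesssim\sqrt L,\qquad\int_0^t\Big(\frac{|R_1|}{\sqrt W}+\frac{|R_2|}W\Big)\lesssim1 .
\end{equation}
The definitions give $X_j-X_j'=E_j\Delta+R_{1,j}$ and
\begin{equation}\label{eq:delta}
\dot\Delta=\sum_jE_j^*\big(Q(X_j)-Q(X_j')\big)+\nabla^2H_Z\big(\tfrac{\Theta+\Theta'}2\big)\Delta+R_2 .
\end{equation}
The Hessian here is $O(b)$, because the proof of Lemma \ref{lem:race}(iv) uses only the sizes of the coordinates. Also $F_k-F_k'=E_k\dot\Delta+R_3-Q(X_k)+Q(X_k')$ at time $t$. Expanding around $\Theta$ and using (T2), we obtain at that time
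\begin{equation}\label{eq:compare}
|F_k-F_k'|\lesssim|\rD F_k(\Theta)\Delta|+\sn\Theta_k|R_1|+\sqrt{L/n}\,(|\Delta|+|R_1|)^2+\sqrt L\,W .
\end{equation}

\medskip\noindent\textbf{Step 4: The Case $a_0\le a_1$.}
Let $\cB=\cB_0\cup\cB_0'$. By (T2) and (T5), the Gram matrix $(E_jE_{j'}^*)_{j,j'\in\cB}$ is within $n^{-0.4}$ of the identity. We have $Q(X)-Q(X')=\rD Q(\frac{X+X'}2)(X-X')$ and $\|\rD Q(X)\|\le2\|X\|$. The modes outside $\cB$ are $O(b)$ in both trajectories. So \eqref{eq:delta} gives
\[
\tfrac d{d\tau}|\Delta|\le(a+a'+Cb)|\Delta|+Ca|R_1|+|R_2| .
\]
The coefficient of $a+a'$ is exactly one. Lemma \ref{lem:growth}(iii,iv) and \eqref{eq:res} therefore give $|\Delta(\tau)|\lesssim\sqrt L\,K(\tau)^2$.

Let $\Pi$ be the projection onto the orthogonal complement of $\sum_{j\in\cB}V_j$. It removes the terms $j\in\cB$ from \eqref{eq:delta}, so
\[
|\Pi\Delta(t)|\lesssim\sqrt L+\int_0^t\big(b|\Delta|+b|R_1|+|R_2|\big)\lesssim\sqrt L\,K^{7/4}+f/\sqrt L .
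\]
By (T4), $|\rD F_k(\Theta_0)\Delta|\lesssim|\Pi\Delta|+n^{-0.4}|\Delta|$. To pass from $\Theta_0$ to $\Theta$, note that the vector $(|X_j-X_j(0)|)_j$ has $\ell_2$ norm $O(\sqrt{n/L})$ and $\ell_\infty$ norm $O(a_1)=O(e^P)$. H\"older's inequality and (T2) give
\[
\sn{\Theta-\Theta_0}_k\lesssim n^{1/P}\sqrt{P/n}\;(n/L)^{1/2-1/P}\,a_1^{2/P}\lesssim\sqrt{P/L}=L^{-0.225}.
\]
In particular $\sn\Theta_k\lesssim1$. Since $\rD F_k(\cdot)$ is linear, \eqref{eq:compare} becomes
\[
|F_k-F_k'|\lesssim\sqrt L\,K^{7/4}+f/\sqrt L+L^{0.275}K^2 .
\]
This is $o(f)$, because $f\gtrsim L^{0.51}K^{1.9}+L^{0.4}K^2$ in this range.

\medskip\noindent\textbf{Step 5: The Case $a_0>a_1$.}
Now $\cB_1\cup\cB_1'$ has at most $a_0$ members. Bound their terms in \eqref{eq:delta} by their size, and use Lemma \ref{lem:race}(iii) for the others:
\[
\tfrac d{d\tau}|\Delta|\lesssim b_1|\Delta|+\sqrt{a_0}\,a^2+a|R_1|+|R_2| .
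\]
Since $\int_0^tb_1\lesssim\log L$, \eqref{eq:res} gives $|\Delta(t)|\le L^Ca_0^{7/4}$. All of $|\Theta|,|\Delta|,|R_1|$ are $O(\sqrt n)$. So (T2) and \eqref{eq:compare} give $|F_k-F_k'|\lesssim\sqrt L\,(|\Delta|+|R_1|+W)\le L^Ca_0^{7/4}$. This is $o(f)$, because $f\ge a_0^{1.9}$ and $a_0$ exceeds every power of $L$.
\end{proof}

\section{Proofs of the Main Results}\label{ap:assembly}

By Markov's inequality, for all $S$ outside a set of probability $n^{-p}$, the good event has conditional probability at least $1-n^{-p}$. Here $p$ is an arbitrarily large constant. We fix such an $S$. At polynomial width, all neurons are then good with probability $1-o(1)$.

On the good event, $a\to\infty$ as $t\to T$. Since $\frac d{dt}\log|\Theta|\lesssim|\Theta|$, the sphere time tends to infinity. By Lemma \ref{lem:race}(iv), $a$ reaches $n^2$ at a sphere time $O(L^{-1/2})$. From then on,
\begin{equation}\label{eq:late}
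a\lesssim|\Theta|\lesssim n^{0.005}a,\qquad b\lesssim n^{-0.1}a .
\end{equation}

\subsection{Proof of Theorem \ref{thm:select} and Corollary \ref{cor:first}}

We use two known facts about gradient ascent of a polynomial on a sphere. Every trajectory converges to a critical point \citep{absil}. From almost every starting point, the Riemannian Hessian at the limit has no positive eigenvalue; this is the saddle-avoidance lemma of \citet{he2}, which follows \citet{lee}.

\begin{lemma}[The Winner]\label{lem:winner}
Almost surely on the good event, the limit $\theta_\infty$ is within $o(1)$ of $E_j^*\Xi/|\Xi|$ for one active mode $j$ and one of its ideal states $\Xi$. This mode satisfies $1/r_j\le T+CL^{-0.99}$.
\end{lemma}

\begin{proof}
Write $\nabla H(\theta_\infty)=\lambda\theta_\infty$. We have $\lambda=3H(\theta_\infty)>0$, because $H(\theta)$ is nondecreasing and $|\Theta|$ diverges. Let $\hat a$ be the largest value of $\|E_j\theta_\infty\|$ over active modes. By Lemma \ref{lem:growth}(i) and \eqref{eq:late}, $\hat a\gtrsim n^{-0.005}$ and some $j$ has $\|Q(E_j\theta_\infty)\|\ge\hat a^2/2$. Since $Q(E_j\theta_\infty)=\lambda E_j\theta_\infty+O(\sqrt{L/n})$, we get $\lambda\gtrsim\hat a$.

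Put $Y=\theta_\infty/\lambda$ and $Y_j=E_jY$. Then
\[
\nabla H(Y)=Y,\qquad|Y|\lesssim n^{0.005},\qquad\|Y_j\|\lesssim1,\qquad Q(Y_j)=Y_j+O(n^{-0.4}).
\]
So each $Y_j$ is either $O(n^{-0.4})$ or \emph{large}, with norm at least $1/2$. Each algebra $\mathrm{span}\,\rho(G)$ is a full matrix algebra over $\RR$, $\mathbb C$ or $\mathbb H$, so there are finitely many spaces $\mathcal X_j$ up to orthogonal conjugation. By compactness, each large $Y_j$ is within $o(1)$ of a nonzero solution of $Q(\Xi)=\Xi$.

For unit $N,N'$, \eqref{eq:mode} and (T2) give
\[
\langle E_k^*N',\nabla^2H(Y)E_j^*N\rangle=\delta_{jk}\langle N',\rD Q(Y_j)N\rangle+O(n^{-0.4}).
\]
Suppose that two modes are large, or that one is close to a solution that is not ideal. By Lemma \ref{lem:ideal} and the identity $\rD Q(\Xi)\Xi=2\Xi$, we then have $\nabla^2H(Y)\ge2-o(1)$ on a plane. This plane meets $Y^\perp$, where saddle avoidance requires $\nabla^2H(Y)\le1$. So at most one mode is large, and it is nearly ideal.

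By (T1), the small modes and $\nabla H_Z$ contribute $O(n^{-0.4}|Y|)$ to $Y=\sum_jE_j^*Q(Y_j)+\nabla H_Z(Y)$. Hence exactly one mode $j$ is large, and $Y=E_j^*\Xi+o(1)$. In particular $\|X_j\|\gtrsim a$ near time $T$. By Lemma \ref{lem:race}(ii), this forces $1/r_j\le T+CL^{-0.99}$.
\end{proof}

\paragraph{Modes with a Clear Lead.}
Fix a small constant $\epsilon>0$, a level $r\asymp\sqrt L$ with $r\ge(1+3\epsilon)r_*$, and an ideal state $\Xi$ of mode $j$. We say that $j$ \emph{leads} if $|X_j(0)-r\Xi|\le1$ and all amplitudes of the component of $\Theta_0$ orthogonal to $V_j$ are at most $(1+\epsilon)r_*$. The two conditions are independent. The second has probability $1-o(1)$, by \eqref{eq:tail} and a union bound, because projection only reduces the covariance. Thus
\begin{equation}\label{eq:lead}
\PP(j\text{ leads}\mid S)=n^{-\kappa D_j(r/r_*)^2+o(1)}.
\end{equation}
If $j$ leads, then (T2) gives $r_k\le(1+2\epsilon)r_*$ for all $k\ne j$, so these events are disjoint for different $j$. On the good event, Lemma \ref{lem:race}(i,ii) shows that all other modes stay $O(b)$. Hence $j$ wins.

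\begin{proof}[Proof of Theorem \ref{thm:select}]
Part (i) is Lemma \ref{lem:winner}. The winner has $r_j\ge(1-o(1))r_*$, so \eqref{eq:tail} gives the upper bound in (ii). The lower bound follows from \eqref{eq:lead} with $r=(1+3\epsilon)r_*$, since $\epsilon$ is arbitrary. Summing (ii) over the irreps, or over the $2n$ memory modes, gives the last statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:first}]
Divide the weights by $\delta$ and multiply time by $\delta\sqrt n$. As $\delta\to0$, the neurons converge to independent solutions of \eqref{eq:free}, uniformly on compact intervals before the first blow-up. The blow-up times are almost surely distinct, because $T(c\Theta_0)=T(\Theta_0)/c$. So we must identify the winning mode of the neuron with the smallest $T$.

The network has $n^{1+\gamma+o(1)}$ spectral modes, with $D=2$, and as many memory modes, with $D=q/(1-q)$. Put $\bar r=\sqrt{1+\gamma}\,r_*$. By \eqref{eq:lead}, with probability $1-o(1)$ some neuron has a mode of the kind with smaller $D$ that leads at level $(1-\epsilon)\bar r$. Lemmas \ref{lem:race}(i) and \ref{lem:winner} then show that the winner in the earliest neuron has $r_j\ge(1-2\epsilon)\bar r$. For small $\epsilon$, \eqref{eq:tail} shows that with probability $1-o(1)$ no mode of the other kind reaches this level. Finally, $2<q/(1-q)$ exactly when $q>2/3$.
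\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}[Proof of part (i)]
Here $\kappa=(1-q)/q$ and $\gamma+\beta_D\le\kappa D-c$ for all $D$. By \eqref{eq:tail}, with probability $1-o(1)$ all spectral amplitudes in the network are at most $(1-c')r_*$. By Lemma \ref{lem:race}(i,ii), all spectral modes then stay $O(b)$. With \eqref{eq:late}, this proves the first claim.

Consider one neuron at sphere time $1$. The terms $H_F$ and $H_Z$, and the total contribution to $H$ of the modes outside $\cB_0$, are $O(b|\Theta|^2)=o(a^3)$. By Lemma \ref{lem:growth}(i), the modes of $\cB_0$ contribute at least $ca^3-Cn^{0.01}a^2b$. So $H(\Theta)\gtrsim a^3$. The energy on the complete table is $\sqrt nH_F/q$, and therefore the unit direction $\theta=(u,v,w)$ satisfies
\begin{equation}\label{eq:negative}
\sum_{(g,h)\notin S}w^\circ(gh)\big(u(g)+v(h)\big)^2=\sqrt n\,\big(H_F(\theta)/q-H(\theta)\big)\le-cn^{0.485}.
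\end{equation}
Jensen's inequality gives $\mathrm{CE}(g,h)\ge\log n-\Phi(g,h)^\circ_{gh}$. Averaging over the test set and using \eqref{eq:negative} for each neuron gives $\cR_{\rm test}\ge\log n$.
\end{proof}

For part (ii), we first show that a leading irrep keeps its orientation.

\begin{lemma}\label{lem:orient}
Suppose that a spectral mode $\rho$ leads with ideal state $\Xi$, and put $\theta_*=E_\rho^*\Xi/|\Xi|$. On the good event, the solution of \eqref{eq:flow} satisfies $\|\theta(1)-\theta_*\|_\infty=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
Write $X=X_\rho$ and $F=F_\rho$. Let $t$ correspond to sphere time $1$, so that $\int_0^ta\lesssim\sqrt n$.

\emph{Step 1: The total forcing is small.} All other modes are $O(b)$, so the component of $\dot\Theta$ orthogonal to $V_\rho$ is $O(b|\Theta|)$. Integrate this using Lemma \ref{lem:race}(iv). Once $a\ge n^2$, the component of $\Theta$ orthogonal to $V_\rho$ is $O(n^{-0.09}a)$, and then (T2) and (T3) give $\|F\|\lesssim n^{-0.58}a^2$. Using $\|F\|\le f$ and \eqref{eq:eta} at earlier times, we get $\int_0^t\|F\|/a=o(1)$.

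\emph{Step 2: The mode stays nearly ideal.} By Lemma \ref{lem:ideal} and the second-order condition, the maximizers of $\tr X^3$ on the unit sphere of $\mathcal X_\rho$ are exactly the normalized ideal states. As long as $\tr X^3>0$, we have $|X|\asymp a$. Indeed $|X|\ge|X(0)|-C\bar f$ handles bounded $K$, and Lemma \ref{lem:growth}(i) handles large $K$, since the other modes are $O(b)$. The derivative of $\tr(X/|X|)^3$ is then at least $-C\|F\|/a$. This quantity starts within $o(1)$ of its maximum, so by continuity it stays there. Thus $X/\|X\|$ is always within $o(1)$ of some ideal state $\Xi(\tau)$.

\emph{Step 3: The ideal state does not drift.} An ideal state is normal, and its eigenvalues are zero or cube roots of unity. Let $\Pi=\frac1{2\pi i}\oint(z-X)^{-1}dz$, over the circle with center $\|X\|$ and radius $\|X\|/2$. Then $\Pi=\frac13(\Xi(\tau)+\Xi(\tau)^2+\Xi(\tau)^3)+o(1)$. The three terms occupy different blocks, so $\Pi$ determines $\Xi(\tau)$ up to $o(1)$. The resolvent $U=(z-X)^{-1}$ satisfies $\oint U^2dz=0$ and
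\[
U\dot XU=\dot XU^2+U(X\dot X-\dot XX)U^2 .
\]
Hence $\|\dot\Pi\|\lesssim\|X\dot X-\dot XX\|/a^2\lesssim(\|\mu\|+\|F\|)/a$, where $\mu=XX^\top-X^\top X$. We have $\|\mu(\tau)\|\lesssim\sqrt L+\int_0^\tau a\|F\|$ and $\int_\tau^ta^{-1}\lesssim a(\tau)^{-2}$. So $\int_0^t\|\dot\Pi\|\lesssim L^{-1/2}+\int_0^t\|F\|/a=o(1)$. With Step 1, this gives $|\theta-\theta_*|=o(1)$ at all sphere times in $[\frac12,1]$.

\emph{Step 4: Entrywise convergence.} Apart from a term $2u(g)\langle\psi_g^1,w\rangle$ or $2v(h)\langle\psi_h^2,w\rangle$, each coordinate of $\nabla H$ is a quadratic form of norm $O(n^{-1/2})$. These inner products are $o(1)$ on $[\frac12,1]$. By (T3), $\|\nabla H(\theta_*)-\lambda\theta_*\|_\infty\lesssim\sqrt L/n$ with $\lambda=1/|\Xi|$. So on this interval \eqref{eq:flow} reads
\[
\dot\theta_i=\sqrt n\,\big(\lambda\theta_{*,i}-(\lambda+o(1))\theta_i+o(n^{-1/2})\big).
\]
Integrating this scalar equation proves the lemma.
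\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Step 1: The network contains uniform spectral neurons.} The hypotheses give $\gamma+\beta_D\ge\kappa D+c$. Take $r=(1+3\epsilon)r_*$ with $\epsilon$ small, and define a law $\pi$ on initializations as follows. Choose a nontrivial irrep $\rho$ of dimension $D$ and unit vectors $x,y,z$, uniformly and independently, and let $\Xi$ be their ideal state. Draw $\Theta_0$ conditionally on the event that $\rho$ leads with this state. The events for different $\rho$ are disjoint, so by \eqref{eq:lead} the density of $\pi$ with respect to the Gaussian law is at most
\[
n^{\kappa D(1+3\epsilon)^2-\beta_D+o(1)}\le n^{\gamma-c/2}.
\]
The Gaussian law is thus a mixture that gives $\pi$ the weight $n^{-\gamma+c/2}$. With probability $1-o(1)$, at least $\lceil L^2\rceil$ neurons are independent draws from $\pi$, and Lemma \ref{lem:orient} applies to them. We keep the first $\lceil L^2\rceil$.

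\emph{Step 2: A feasible point fits the table.} Since $\EE xx^\top=I/D$, and each square term is odd in $x$ or in $z$,
\[
\EE\Big[\langle x,\rho(\ell)z\rangle\big(\langle x,\rho(g)y\rangle+\langle y,\rho(h)z\rangle\big)^2\Big]=\frac2{D^2}\,\chi_D(gh\ell^{-1}).
\]
This is the character readout observed by \citet{chughtai}. Give the chosen neurons the scale $n^{3/2}L^{-1/2}$ and all others the scale zero. This uses a budget $O(L^{3/2})$. By Hoeffding's inequality and a union bound over the $n^3$ logits,
\[
\Phi(g,h)_\ell=L^{3/2}\big(c_D\,\chi_D(gh\ell^{-1})+o(1)\big)
\]
uniformly, with $c_D>0$. Every margin is at least $cL^{3/2}$. Hence every solution of \eqref{eq:stage2} has $\cR\le n^3e^{-cL^{3/2}}\le1$.

\emph{Step 3: Uniform convergence.} The logits of every feasible network lie in $L^2$ times the convex hull of the outputs of neurons with $\|\theta\|_\infty\le1$. This class does not depend on $S$. We cover it by Maurey's sampling argument. Sample $O(n^{2/5}L^5)$ neurons from a given convex combination, and round their weights to multiples of $1/n$. By Hoeffding's inequality, some outcome reproduces all logits within $n^{-1/5}$. The resulting net has logarithmic size $O(n^{7/5}L^6)$.

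The cross-entropy is $2$-Lipschitz in the sup norm of the logits, and it is $O(L^2)$ on the class. Another application of Hoeffding's inequality shows that, with probability $1-o(1)$ over $S$,
\[
\Big|\cR-q\sum_{g,h}\mathrm{CE}(g,h)\Big|=\Big|\sum_{g,h}Z(g,h)\,\mathrm{CE}(g,h)\Big|\lesssim n^{9/5}
\]
on the whole class. The test set has order $n^2$ pairs, so $\cR\le1$ implies $\cR_{\rm test}\lesssim n^{-1/5}$.
\end{proof}

\begin{proof}[Proof for the exact cross-entropy]
All logits in Stage I are $O(\alpha M)$. So the field $-\alpha^{-1}\nabla_{\theta_m}\cR$ differs from $\nabla\Omega(\theta_m)$ by $O(\alpha Mn^2)$. By (T1), the right side of \eqref{eq:flow} is $O(\sqrt n)$-Lipschitz on the sphere. For $\alpha\le e^{-n}$, Gr\"onwall's inequality shows that the two flows differ by at most $e^{-n/2}$ at time $1$. Such an error preserves the bound on the spectral components, the inequality \eqref{eq:negative} and Lemma \ref{lem:orient}. These are the only properties of Stage I used above.
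\end{proof}

\end{document}
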